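# On the Minimal Information Error of Sobolev Classes

Claude

*Autonomous unpublished manuscript*

Ratsaby and Maiorov estimated how well a function in the Sobolev class $W_p^{r,l}$ can be approximated by a hypothesis class of pseudo-dimension $d$ which is selected after $n$ linear measurements of the function. We give a short and elementary proof of their theorem. A comparison of volumes reduces the measurements to at most $5^n$ outcomes, after which one count of sign patterns handles $n$ and $d$ together. The proof also removes the logarithm from their lower bound and so gives the exact order $(n+d)^{-r/l}$.

*Key Words:* PAC learning; partial information; pseudo-dimension; Sobolev classes; information-based complexity.

## 1. INTRODUCTION

Ratsaby and Maiorov [8, 9] extended the probably approximately correct (PAC) model to a learner who receives $n$ linear measurements of the target in addition to random examples. The measurements select a hypothesis class of pseudo-dimension $d$, and the examples select a hypothesis within it. The worst-case error which no number of examples can remove is called the minimal information error, $I_{n,d,q}$. The main result of [9], Theorem 2 there, states that for $1\le q\le p\le\infty$, $d\ge1$, and $n$ larger than a constant,

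$$
\frac{c}{(d+n\ln n)^{r/l}}\le I_{n,d,q}(W_p^{r,l})\le\frac{C}{(n+d)^{r/l}}. \tag{1}
$$

The upper bound comes from classical piecewise polynomial approximation (cf. Birman and Solomjak [1]). The difficulty is in the lower bound. The argument in [9] first shows by concentration that many vertices of a cube lie near the kernel of the measurements, which is where the logarithm enters. It then moves these vertices into the section of the cube by the kernel and extracts a large separated subset using [6]. Finally it applies the proof of the pseudo-dimension width estimate of Maiorov and Ratsaby [5], and subtracts the cost of the move. We know of no later proof of (1).

We do not work in the kernel. Instead we move every vertex by at most $1/2$ in each coordinate, so that the measurements take at most $5^n$ values on the moved points. The move changes no sign, and the rest of the proof uses only signs, so there is no cost to subtract. The measurements merely multiply the number of sign patterns available to the learner by $5^n$. No separated set, packing theorem, or earlier width estimate is needed.

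The ingredients have precedents. For the problem without measurements, Siegel [12] obtained $L_q$ lower bounds by applying the Sauer–Shelah lemma [10, 11] on shifted grids and averaging over the shift. We follow him in this, and shorten the count by the usual exponential moment bound for a finite maximum (cf. Massart [7]). Our Lemma 1 is the standard volume bound for a net, applied in the quotient by the kernel. Hinrichs, Kolleck, and Vybíral [3] use such nets to prove Carl's inequality for Gelfand numbers. Krieg, Novak, Plaskota, and Ullrich [4] make a related reduction of noisy measurements to finitely many outcomes. The contribution here is to observe that this discretization preserves signs and therefore combines directly with the count. All of these ingredients are proved below in the form in which they are used.

## 2. THE FRAMEWORK

Fix integers $r,l\ge1$. Functions are real-valued and measurable on $[0,1]^l$, and norms are taken with respect to Lebesgue measure. The target class is

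$$
W_p^{r,l}=\{f:\|D^\alpha f\|_{L_p}\le1\ \text{ for all }|\alpha|\le r\},\qquad 1\le p\le\infty.
$$

Put $\operatorname{sgn}z=1$ for $z>0$ and $\operatorname{sgn}z=-1$ otherwise, and let $E^m=\{-1,1\}^m$. A set $S\subset E^m$ *shatters* a set of coordinates if every sign pattern on those coordinates is the restriction of a member of $S$.

**Definition 1** (Pseudo-dimension). For a class $\mathscr H$ of everywhere defined functions, $\dim_p(\mathscr H)$ is the supremum of those $m$ for which some points $x_1,\dots,x_m$ and reals $w_1,\dots,w_m$ satisfy

$$
\{(\operatorname{sgn}(h(x_i)+w_i))_{i=1}^m:h\in\mathscr H\}=E^m.
$$

*Remark.* A vector space of functions of dimension $d$ has pseudo-dimension $d$ (Haussler [2, Theorem 4]). So does any translate of it, since the translation can be absorbed in the $w_i$. We need this fact only for the upper bound.

An *information operator* of cardinality $n$ for a target class $\mathscr F$ is a linear map $N$ from the span of $\mathscr F$ to $\mathbb R^n$. For $y\in N(\mathscr F)$, write $\mathscr F_y=\{f\in\mathscr F:N(f)=y\}$.

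**Definition 2** (Minimal information error [9]). The loss of $N$ and the minimal information error of $\mathscr F$ are

$$
L_q^d(N)=\sup_{y\in N(\mathscr F)}\ \inf_{\dim_p(\mathscr H)=d}\ \sup_{f\in\mathscr F_y}\ \inf_{h\in\mathscr H}\|f-h\|_{L_q},
\qquad
I_{n,d,q}(\mathscr F)=\inf_N L_q^d(N),
$$

the last infimum being over all information operators of cardinality $n$.

## 3. THE MINIMAL INFORMATION ERROR OF A SOBOLEV TARGET CLASS

**Theorem 1** (Exact order of the error). *For all $1\le q\le p\le\infty$, $n\ge0$, and $d\ge1$,*

$$
\frac{c_1}{(n+d)^{r/l}}\le I_{n,d,q}(W_p^{r,l})\le\frac{c_2}{(n+d)^{r/l}},
$$

*where $c_1,c_2>0$ depend only on $r$ and $l$.*

*Remark.* Since $n+d\le2(d+n\ln n)$ for $n\ge2$, this contains (1).

*Proof.* We begin with the upper bound, for which the argument is standard. It suffices to find a linear operator $T$ of rank at most $n+d$, with piecewise polynomial values, such that

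$$
\|f-Tf\|_{L_p}\le(2rl)^r(n+d)^{-r/l},\qquad f\in W_p^{r,l}. \tag{2}
$$

Indeed, extend a basis of the range of $T$ to linearly independent piecewise polynomials $\psi_1,\dots,\psi_{n+d}$, and write $Tf=\sum_i b_i(f)\psi_i$. Set

$$
N(f)=(b_1(f),\dots,b_n(f)),\qquad
\mathscr H_y=\sum_{i=1}^n y_i\psi_i+\operatorname{span}\{\psi_{n+1},\dots,\psi_{n+d}\}.
$$

Then $\dim_p(\mathscr H_y)=d$ and $Tf\in\mathscr H_{N(f)}$. As $q\le p$, the upper bound follows with $c_2=(2rl)^r$.

To construct $T$, let $k=\lfloor(n+d)^{1/l}/r\rfloor$. If $k=0$, then $T=0$ satisfies (2). Otherwise divide the domain into $k^l$ cubes of side $1/k$. On each cube $\Delta$, let $Tf$ be the polynomial of degree less than $r$ for which

$$
\int_\Delta D^\alpha(f-Tf)=0,\qquad|\alpha|<r.
$$

This system is triangular in the monomial basis, with nonzero diagonal. Hence $T$ is well defined and linear, and its rank is at most $(rk)^l\le n+d$.

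Let $M_j$ denote averaging over the $j$th variable in $\Delta$. It is a contraction of $L_p(\Delta)$, and integration along lines gives $|u-M_ju|\le k^{-1}M_j|\partial_ju|$ almost everywhere. If $u$ has mean zero on $\Delta$, then $u=\sum_jM_1\cdots M_{j-1}(u-M_ju)$. This gives the Poincaré inequality

$$
\|u\|_{L_p(\Delta)}\le k^{-1}\sum_{j=1}^l\|\partial_ju\|_{L_p(\Delta)}.
$$

Applying it to $f-Tf$ and to its derivatives of order less than $r$, we obtain

$$
\|f-Tf\|_{L_p(\Delta)}\le k^{-r}\sum_{j_1,\dots,j_r=1}^l\|\partial_{j_1}\cdots\partial_{j_r}f\|_{L_p(\Delta)}.
$$

Taking the $\ell_p$ norm over the cubes yields $\|f-Tf\|_{L_p}\le(l/k)^r$. Since $k\ge(n+d)^{1/l}/(2r)$, this proves (2).

For the lower bound we use two lemmas. The first discretizes the measurements.

**Lemma 1.** *Let $A:\mathbb R^m\to\mathbb R^n$ be linear. There are vectors $a^v\in\mathbb R^m$, $v\in E^m$, such that $\|a^v-v\|_\infty\le1/2$ and $Aa^v$ takes at most $5^n$ values.*

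*Proof of Lemma 1.* We may assume $A\ne0$. The set $Z=A([-1,1]^m)$ is a symmetric convex body in the range of $A$, a space of dimension at most $n$. Suppose that $Y\subset Z$ and that the sets $y+\frac14Z$, $y\in Y$, are pairwise disjoint. They all lie in $\frac54Z$, so comparing volumes gives $|Y|\le5^n$.

Take such a $Y$ of largest size. For each $v\in E^m$, the set $Av+\frac14Z$ must meet some $y+\frac14Z$ with $y\in Y$. Then $y\in Av+\frac12Z$, that is, $y=A(v+b/2)$ for some $b\in[-1,1]^m$. Put $a^v=v+b/2$. ∎

The second is a form of the Sauer–Shelah lemma, proved by the usual induction.

**Lemma 2.** *Let $m,d\ge0$. If $S\subset E^m$ shatters no set of $d+1$ coordinates, then $|S|\le5^d(6/5)^m$.*

*Proof of Lemma 2.* If $m=0$ or $d=0$, then $|S|\le1$. Otherwise let $S_\pm=\{s\in E^{m-1}:(s,\pm1)\in S\}$. The union of these two sets shatters no $d+1$ coordinates. Their intersection shatters no $d$ coordinates, since $S$ would shatter those together with the last one. By induction on $m$,

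$$
|S|=|S_+\cup S_-|+|S_+\cap S_-|\le(5^d+5^{d-1})(6/5)^{m-1}=5^d(6/5)^m.\qquad∎
$$

We now choose the targets. Fix a nonzero smooth function $\phi\ge0$ on $\mathbb R^l$, supported in $(0,1)^l$, with $|D^\alpha\phi|\le2/3$ for $|\alpha|\le r$. This time let

$$
k=\lceil(42(n+d))^{1/l}\rceil,\qquad m=k^l\ge42(n+d).
$$

Index the coordinates of $\mathbb R^m$ by $i\in\{0,\dots,k-1\}^l$, and define

$$
f_a(x)=k^{-r}\sum_ia_i\,\phi(kx-i),\qquad a\in\mathbb R^m.
$$

The summands have disjoint supports, so $f_a\in W_\infty^{r,l}\subset W_p^{r,l}$ whenever $\|a\|_\infty\le3/2$.

Let $N$ be any information operator of cardinality $n$, and let $\varepsilon>L_q^d(N)$. Apply Lemma 1 to the map $a\mapsto N(f_a)$ and put $g_v=f_{a^v}$. These $2^m$ targets lie in $W_p^{r,l}$, and $N$ takes at most $5^n$ values on them. By Definition 2 we can choose one class $\mathscr H_y$ of pseudo-dimension $d$ for each of these values $y$, and then hypotheses $h_v\in\mathscr H_{N(g_v)}$, so that

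$$
\|g_v-h_v\|_{L_1}\le\|g_v-h_v\|_{L_q}<\varepsilon,\qquad v\in E^m. \tag{3}
$$

Fix $t\in(0,1)^l$, and let $s^v(t)\in E^m$ be the vector of signs of $h_v$ at the $m$ points $x_i(t)=(i+t)/k$. By Definition 1, the sign vectors coming from any one class $\mathscr H_y$ shatter no $d+1$ coordinates. Hence, by Lemma 2, the set $S=\{s^v(t):v\in E^m\}$ has at most $5^{n+d}(6/5)^m$ elements.

Let $\rho$ denote Hamming distance and $\mathrm E$ the average over $v\in E^m$. For a fixed $s\in E^m$, independence of the coordinates of $v$ gives $\mathrm E\,2^{-\rho(v,s)}=(3/4)^m$. By Jensen's inequality,

$$
2^{-\mathrm E\rho(v,s^v(t))}\le\mathrm E\,2^{-\rho(v,s^v(t))}\le\sum_{s\in S}\mathrm E\,2^{-\rho(v,s)}\le5^{n+d}(9/10)^m.
$$

Since $5<2^3$ and $(9/10)^7<1/2$, it follows that for every $t$,

$$
\mathrm E\,\rho(v,s^v(t))\ge\frac m7-3(n+d)\ge\frac m{14}. \tag{4}
$$

Each wrong sign forces an error. We have $v_ia^v_i\ge1/2$, so $v_ig_v(x_i(t))\ge\frac12k^{-r}\phi(t)$ for every $i$. On the other hand, $v_ih_v(x_i(t))\le0$ whenever $s_i^v(t)\ne v_i$. Therefore (3) and (4) give

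$$
\begin{aligned}
\varepsilon>\mathrm E\,\|g_v-h_v\|_{L_1}
&=\frac1m\int_{(0,1)^l}\mathrm E\sum_i|g_v(x_i(t))-h_v(x_i(t))|\,dt\\
&\ge\frac{k^{-r}}{2m}\int_{(0,1)^l}\phi(t)\,\mathrm E\,\rho(v,s^v(t))\,dt\\
&\ge\frac{\|\phi\|_{L_1}}{28}\,k^{-r}.
\end{aligned}
$$

This holds for every $N$ and every $\varepsilon>L_q^d(N)$. As $k\le2(42(n+d))^{1/l}$, the lower bound follows with $c_1=\|\phi\|_{L_1}/(28\cdot2^r\cdot42^{r/l})$. ∎

*Remark.* The proof of the lower bound does not use $q\le p$. It also uses Definition 1 only with $w_i=0$, so it remains valid for all hypothesis classes whose signs have VC-dimension at most $d$.

## 4. CONCLUSION

A comparison of volumes and a count of sign patterns suffice to prove the lower bound of Ratsaby and Maiorov, and they prove it without the logarithm. To reach a small information error $\varepsilon$ on $W_p^{r,l}$ with $q\le p$, a total $n+d$ of order $\varepsilon^{-l/r}$ is necessary and sufficient, however it is divided between measurements and pseudo-dimension. In particular, measuring piecewise polynomial coefficients, as proposed in [9], is optimal up to a constant factor.
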